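# The linear filters for which the empirical spectral distribution function obeys the uniform central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a linear process whose iid innovations have a finite fourth moment and whose spectral density is positive almost everywhere. Mikosch and Norvaiša (1997) gave a uniform central limit theorem for its empirical spectral distribution function over $\mathscr L^2$-bounded classes with integrable metric entropy, assuming that the coefficients satisfy $\sum c_j^2j^{3/2+\varepsilon}<\infty$. We determine exactly the filters for which the theorem holds for all such classes. The criterion involves only the Fejér means of the spectral density. It is met if $\sum c_j^2|j|<\infty$, and by fractional ARIMA processes with any memory parameter $d<1/2$. It is also equivalent to a Bartlett-type approximation holding uniformly over every $\mathscr L^2$-bounded class of finite Gaussian width.

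*Keywords:* Linear process; Periodogram; Empirical spectral distribution function; Uniform central limit theorem; Long-range dependence; Fejér means

*AMS classifications:* Primary: 62M15; secondary: 60F17; 60G10; 42A10

## 1. Introduction

Consider the linear process
$$X_t=\sum_{j\in\mathbb Z}c_jZ_{t-j},\qquad t\in\mathbb Z, \tag{1.1}$$
with real square-summable coefficients. The innovations $Z_t$ are iid with mean zero, variance $\sigma^2>0$ and $EZ_1^4<\infty$. For $x\in\Pi=[-\pi,\pi]$ put
$$C(x)=\sum_jc_je^{-ijx},\qquad g(x)=|C(x)|^2,\qquad I_{n,X}(x)=\frac1n\Big|\sum_{t=1}^nX_te^{-itx}\Big|^2 .$$
We suppose that $g>0$ a.e., which is automatic for a non-zero one-sided filter. The empirical spectral distribution function and its population counterpart are
$$J_{n,X}(f)=\int_\Pi fI_{n,X}\,dx,\qquad J_C(f)=\sigma^2\int_\Pi fg\,dx .$$
Our subject is the process $\nu_{n,X}=\sqrt n(J_{n,X}-J_C)$, indexed by a class $\mathscr F$ of functions.

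For a single $f$, asymptotic normality is classical. See Ibragimov (1963), Fox and Taqqu (1987), Giraitis and Surgailis (1990), and the survey of Ginovyan and Taqqu (2021). That $\mathscr L^2$-smoothness of order $1/2$ governs the bias is also familiar from this literature. Bhansali et al. (2007) and Giraitis and Koul (2013) approximate the weighted periodogram of a long-memory process by that of its innovations, for one sequence of weights at a time. Kokoszka and Mikosch (1997) and Delgado et al. (2005) treat, under long memory, the particular families of weights used in goodness-of-fit tests.

The theory for general classes begins with Dahlhaus (1988), who required moments of all orders. The result closest to ours is Theorem 3.1 of Mikosch and Norvaiša (1997). It gives the uniform central limit theorem (CLT) under four moments for $\mathscr L^2$-bounded classes with integrable metric entropy. The filter there is one-sided and satisfies
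$$\sum_jc_j^2j^{3/2+\varepsilon}<\infty\quad\text{for some }\varepsilon>0, \tag{1.2}$$
which excludes long-range dependence. Later work has widened the range of models. Bardet et al. (2008) consider weakly dependent sequences and Sobolev balls, Can et al. (2010) stable innovations, and Fasen-Hartmann and Mayer (2022) state space models. Dahlhaus and Polonik (2009) allow locally stationary processes with coefficients of order $|j|^{-1}(\ln|j|)^{-1-\kappa}$, assuming moments of all orders and index functions of bounded variation.

In this paper we keep the hypotheses of Mikosch and Norvaiša on the innovations and on the class, and replace (1.2) by a necessary and sufficient condition. Let $g_n$ be the $n$th Fejér mean of $g$. We show that the CLT holds for all their classes if and only if
$$\sup_n\sqrt n\,\Big\|\frac{g_n-g}{1+g}\Big\|_2<\infty
\qquad\text{and}\qquad
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sqrt n\,\big\|(g_n-g)1_{\{g\le\delta\}}\big\|_2=0 .$$
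Since $EI_{n,X}=\sigma^2g_n$, the bias is the only obstruction. The phase of $C$ plays no role, and $g$ need not be bounded or even square integrable.

The proof starts from Bartlett's decomposition of the periodogram, as does that of Mikosch and Norvaiša, but factors out $|C|$ in place of $C$. This leaves a white noise that is uncorrelated but not independent, which we handle using the type 2 property of $\mathscr L^4$. A weighted version of Bernstein's inverse theorem turns the bias condition into a bound on the oscillation of $g$. The cross term of the decomposition is then controlled by truncating the innovations at a level that depends on the frequency.

Section 2 fixes the notation, Section 3 states the results, and Section 4 lists auxiliary inequalities. Sufficiency is proved in Section 5 and necessity in Section 6. The examples are verified in Section 7.

## 2. Notation and assumptions

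The assumptions made around (1.1) are in force throughout. Functions on $\Pi$ are extended periodically, integrals without limits are over $\Pi$, and for a frequency $y$ we write $|y|$ for its distance from $2\pi\mathbb Z$.

Let $\mathscr L^2(\Pi,C)$ be the set of real integrable $f$ with $\|fg\|_2<\infty$. It carries the pseudometric $d_{2,C}(f,f')=\|(f-f')g\|_2$; when $g=1$ we write $d_2$. Covering numbers are denoted by $N(\varepsilon,\mathscr F,d)$. The bounded uniformly continuous functions on $\mathscr F$, with the supremum norm $\|\cdot\|_{\mathscr F}$, form the space $\mathscr C_u(\mathscr F)$.

With $W$ an isonormal Gaussian process on $\mathscr L^2(\Pi)$, the Gaussian width of $\mathscr F$ is
$$\Gamma(\mathscr F)=E\sup_{f\in\mathscr F}|W(fg)| .$$
By Dudley's theorem it is finite if $\int_0^1(\ln N(\varepsilon,\mathscr F,d_{2,C}))^{1/2}d\varepsilon<\infty$. By Sudakov's inequality, a class of finite width is totally bounded for $d_{2,C}$.

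We use the kernels
$$D_n(y)=\sum_{t=1}^ne^{-ity},\qquad F_n(y)=\frac{|D_n(y)|^2}{2\pi n},\qquad P_n(y)=\frac n{1+n^2|y|^2},$$
so that $g_n=F_n*g$.

Let $U=C/|C|$, and let $Y$ be the linear process in $Z$ with transfer function $U$. Its coefficients are real, and the $Y_t$ are uncorrelated with variance $\sigma^2$. We put $\nu_{n,Y}(\phi)=\sqrt n\int\phi\,(I_{n,Y}-\sigma^2)\,dx$.

For iid standard normal $G_0,G_1,\dots$ and $a_h(\phi)=\int\phi(x)\cos(hx)\,dx$, define
$$G(\phi)=(\operatorname{var}Z_1^2)^{1/2}G_0\,a_0(\phi)+2\sigma^2\sum_{h\ge1}G_h\,a_h(\phi),\qquad G_C(f)=G(fg).$$
We say that *the CLT holds on $\mathscr F$* if $\nu_{n,X}$ has paths in $\mathscr C_u(\mathscr F)$ and converges in distribution there to $G_C$.

The letter $c$ stands for positive constants that may depend on $g$ and on the law of $Z_1$, but not on $n$ or on the frequency.

## 3. Main results

**Theorem 3.1** (Central limit theorem). *Let $X$ be the linear process (1.1), with $EZ_1^4<\infty$ and $g>0$ a.e. The following statements are equivalent.*

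(a) *The CLT holds on every class $\mathscr F\subset\mathscr L^2(\Pi,C)$ that satisfies $\sup_{f\in\mathscr F}\|f\|_2<\infty$ and*
$$\int_0^1\ln N(\varepsilon,\mathscr F,d_{2,C})\,d\varepsilon<\infty . \tag{3.1}$$

(b) *The power transfer function satisfies*
$$\sup_n\sqrt n\,\|(g_n-g)/(1+g)\|_2<\infty, \tag{3.2}$$
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sqrt n\,\|(g_n-g)1_{\{g\le\delta\}}\|_2=0 . \tag{3.3}$$

(c) *For every class $\mathscr F\subset\mathscr L^2(\Pi,C)$ with $\sup_{f\in\mathscr F}\|f\|_2<\infty$ and $\Gamma(\mathscr F)<\infty$,*
$$\sqrt n\,\sup_{f\in\mathscr F}|J_{n,X}(f)-J_{n,Y}(fg)|\xrightarrow{P}0 . \tag{3.4}$$

**Remarks.** (1) Statement (a) is the conclusion of Theorem 3.1 of Mikosch and Norvaiša (1997). Necessity refers to the whole family of classes in (a). On a particular class the CLT may hold without (b).

(2) Statement (c) does not require (3.1). It transfers any limit theorem for the white noise $Y$ on such a class to $X$.

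(3) Fasen-Hartmann and Mayer (2022, Remark 3.4) question a step in the proof of Lemma 5.4 of Mikosch and Norvaiša. We use neither that lemma nor any result deduced from it.

(4) Suppose that (b) holds and $1/g\in\mathscr L^2(\Pi)$. Applying (a) to $\mathscr F\cup\{1/g\}$ shows that $\sigma^2$ may be replaced in the centring by $(2\pi)^{-1}J_{n,X}(1/g)$, and that the term in $G_0$ then disappears from the limit. So Theorem 3.2 of Mikosch and Norvaiša also holds with (b) in place of (1.2).

There is also an exact criterion when the bound on $\|f\|_2$ is dropped.

**Theorem 3.2.** *Let $X$ be as in Theorem 3.1. The CLT holds on every class $\mathscr F\subset\mathscr L^2(\Pi,C)$ satisfying (3.1) if and only if*
$$\sup_n\sqrt n\,\|(g_n-g)/g\|_2<\infty . \tag{3.5}$$
*In that case (3.4) holds for every class with $\Gamma(\mathscr F)<\infty$.*

The conditions can be checked in the time domain or in the frequency domain. Put $\gamma(h)=\sum_jc_jc_{j+h}$.

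**Corollary 3.3.** *Let $X$ be as in Theorem 3.1. Statements (a)–(c) hold in each of the following cases.*

(i) *$\sum_{|j|\ge n}c_j^2=o(1/n)$; in particular, $\sum_jc_j^2|j|<\infty$.*

(ii) *$\sum_{h\ge n}\gamma(h)^2=o(1/n)$; or this sum is $O(1/n)$ and $g$ is bounded away from zero.*

(iii) *$g(x)=g_0(x)\prod_{k=1}^m|e^{ix}-e^{ix_k}|^{\alpha_k}$, where $g_0$ is positive and Lipschitz on the circle, the $x_k$ are distinct points of the circle, and all $\alpha_k>-1$.*

*In case (iii), condition (3.5) holds if and only if all $\alpha_k<1/2$. For bounded $g$, condition (3.2) is equivalent to $\sum_{h\ge n}\gamma(h)^2=O(1/n)$.*

**Remarks.** (5) By (i), the exponent $3/2+\varepsilon$ in (1.2) can be lowered to $1$. No smaller exponent suffices. Take $c_0=1$, $c_{2^k}=k2^{-k/2}$ for $k\ge1$, and $c_j=0$ otherwise. Then $\sum c_j^2j^a<\infty$ for all $a<1$, and $g$ is bounded. But $\gamma(2^k)^2\ge k^22^{-k}$, so (3.2) fails.

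(6) Case (iii) covers fractional ARIMA$(p,d,q)$ processes for all $d<1/2$, as well as seasonal long memory. There is no conflict with the non-central limit theorems for $d>1/4$, because $fg\in\mathscr L^2$ forces $f$ to be small near the pole. If the ARMA polynomials have no zeros on the unit circle, (3.5) holds exactly for $-1/4<d<1/2$.

(7) By (ii), $g$ may have jumps, provided it is of bounded variation and bounded away from zero. A jump down to zero shows that (3.3) does not follow from (3.2). Let $g(x)=1$ for $|x|\le1$ and $g(x)=|x|-1$ otherwise. Then $\gamma(h)=O(1/h)$, so (3.2) holds. For large $n$ we have $g_n-g\ge c$ on $(1,1+1/n)$, so (3.3) fails.

## 4. Tools

From now on $\sigma^2=1$. We write $Z'$ for an independent copy of $Z$. The Rademacher sequences $(\varepsilon_s)$ and $(\varepsilon'_s)$ are independent of each other and of $Z,Z'$. Besides ordinary symmetrisation, we need the following known inequalities.

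**Lemma 4.1.** (A) *For $b_{st}$ in a Banach space,*
$$E\Big\|\sum_{s\ne t}b_{st}Z_sZ_t\Big\|\le cE\Big\|\sum_{s\ne t}b_{st}Z_sZ'_t\Big\| .$$

(B) *For independent centred real variables $V_s$ and $b_s\in\mathscr L^4$,*
$$E\Big\|\sum_sV_sb_s\Big\|_4^2\le c\sum_sEV_s^2\,\|b_s\|_4^2 .$$

(C) *Let $\Phi\subset\mathscr L^2(\Pi)$ be countable and contain $0$. Let $R$ be a process on $\Phi$ with $R(0)=0$ and $E|R(\phi)-R(\phi')|^2\le V^2\|\phi-\phi'\|_2^2$. If $R(\phi)=\sum b_{st}(\phi)\varepsilon_s\varepsilon_t'$, then*
$$E\|R\|_\Phi\le cV\int_0^{\operatorname{diam}\Phi}\ln(1+N(\varepsilon,\Phi,d_2))\,d\varepsilon .$$

(D) *If instead $R(\phi)=\sum b_s(\phi)\varepsilon_s$, then $E\|R\|_\Phi\le cV\,E\|W\|_\Phi$.*

Part (A) is Theorem 3.1.1 of de la Peña and Giné (1999). Part (B) is the type 2 inequality. Part (C) combines the exponential integrability of Rademacher chaos with the chaining bound of Pisier (1983), and (D) is Talagrand's comparison theorem for subgaussian processes. For (B)–(D) see Ledoux and Talagrand (1991, Chapters 3, 9, 11 and 12).

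**Lemma 4.2.** *Let $Q_k$ be random variables of the form*
$$Q=a+\sum_sa_s(Z_s^2-1)+\sum_{s<t}a_{st}Z_sZ_t$$
*with square-summable coefficients. If $Q_k\to0$ in probability, then $EQ_k^2\to0$.*

**Proof.** In this proof, norms are taken with respect to $P$. The three parts of $Q$ are orthogonal. Write $Z_s^2-1=V_s'+V_s''$, where $V_s'$ is a fixed bounded centred function of $Z_s$ and $\|V_s''\|_2\le\frac12\|Z_s^2-1\|_2$. Put $Q''=\sum a_sV_s''$ and $Q'=Q-Q''$.

Then $\|Q''\|_2\le\frac12\|Q\|_2$. Burkholder's and Minkowski's inequalities, applied twice to the double sum, give $\|Q'\|_4\le c\|Q\|_2$. Hence
$$\|Q\|_2^2\le\|Q\|_{4/3}\|Q'\|_4+\tfrac12\|Q\|_2^2 .$$
It follows that, for every $t>0$,
$$\|Q\|_2\le c\|Q\|_{4/3}\le ct+c\|Q\|_2P(|Q|>t)^{1/4}.$$
Thus $\limsup_k\|Q_k\|_2\le ct$. □

**Lemma 4.3.** *With absolute constants, $F_n\le cP_n$, and $F_n(y)\ge cn$ for $|y|\le\pi/n$. Moreover,*
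$$\int|y|^{1/2}P_n\,dy\le\frac c{\sqrt n},\qquad\int|y|P_n\,dy\le\frac{c\ln(n+1)}n,$$
$$|F_n(y+h)-F_n(y)|\le c|h|\sum_{l=1}^nF_l(y)\qquad\text{if }n|h|\le1 . \tag{4.1}$$

**Proof.** Only (4.1) is not standard. Abel summation gives $|D_n(y)|+n^{-1}|D_n'(y)|\le cn/(1+n|y|)$. Hence $|F_n'|\le cnP_n$, and the left side of (4.1) is at most $c|h|nP_n(y)$.

Next, $n^{-1}\sum_{l\le n}\sin^2(ly/2)\ge c\min(1,n^2|y|^2)$. For $n|y|\le\pi$ this follows from $|\sin(ly/2)|\ge l|y|/\pi$. Otherwise it follows from $\sum_{l\le n}\cos(ly)\le\pi/(2|y|)\le n/2$. Since $F_l(y)=\sin^2(ly/2)/(2\pi l\sin^2(y/2))$, we obtain $\sum_{l\le n}F_l\ge cnP_n$. □

## 5. Proofs of Theorems 3.1 and 3.2: sufficiency

We begin with the white noise $Y$, for which no condition on $g$ is needed. Write
$$\xi(x)=n^{-1/2}\sum_{t=1}^nY_te^{-itx}=\sum_su_s(x)Z_s .$$
Here $u_s(x)$ is the $s$th Fourier coefficient of $y\mapsto n^{-1/2}U(y)D_n(x-y)$. Since the $Y_t$ are orthonormal,
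$$\sum_su_s(x)\overline{u_s(y)}=\frac{D_n(x-y)}n,\qquad \sum_s\Big|\int\psi u_s\,dx\Big|^2\le\frac{2\pi}n\|\psi\|_2^2 \tag{5.1}$$
for complex $\psi\in\mathscr L^2$. As $|U|=1$, the Hausdorff–Young inequality gives
$$\sum_s|u_s(x)|^4\le cn^{-2}\Big(\int|D_n|^{4/3}dy\Big)^3\le\frac cn . \tag{5.2}$$

**Proposition 5.1.** *If $\Phi\subset\mathscr L^2(\Pi)$ and $\int_0^1\ln N(\varepsilon,\Phi,d_2)\,d\varepsilon<\infty$, then $\nu_{n,Y}\xrightarrow{d}G$ in $\mathscr C_u(\Phi)$.*

**Proof.** The paths are $d_2$-Lipschitz, so we may take $\Phi$ countable. By van der Vaart and Wellner (1996, Section 1.5), it suffices to prove asymptotic equicontinuity and finite-dimensional convergence. With $A_{st}(\phi)=\sqrt n\int\phi u_s\bar u_t\,dx$,
$$\nu_{n,Y}(\phi)=\sum_sA_{ss}(\phi)(Z_s^2-1)+\sum_{s\ne t}A_{st}(\phi)Z_sZ_t . \tag{5.3}$$

*Equicontinuity.* Let $\Phi_r=\{\phi-\phi':\phi,\phi'\in\Phi,\ \|\phi-\phi'\|_2\le r\}$. By the Cauchy–Schwarz inequality and (5.2), the supremum over $\Phi_r$ of the first sum in (5.3) has second moment at most
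$$r^2n\,E\int\Big(\sum_s(Z_s^2-1)|u_s|^2\Big)^2dx\le cr^2 .$$

By Lemma 4.1(A) and symmetrisation, the second sum may be replaced by
$$R(\phi)=\sum_{s\ne t}A_{st}(\phi)Z_sZ_t'\varepsilon_s\varepsilon_t'.$$
Put $M(x,y)=\sum_sZ_s^2u_s(x)\overline{u_s(y)}$, and define $M'$ in the same way from $Z'$. Then
$$E(|R(\phi)|^2\mid Z,Z')\le\sum_{s,t}|A_{st}(\phi)|^2Z_s^2Z_t'^2=n\iint\phi(x)\phi(y)M(x,y)\overline{M'(x,y)}\,dx\,dy .$$
Let $\tilde M=M-EM$. By (5.1), $n|EM(x,y)|^2=2\pi F_n(x-y)$. Young's inequality and the Cauchy–Schwarz inequality therefore give
$$n\iint|\phi(x)\phi(y)|\,|M(x,y)|^2dx\,dy\le\big(4\pi+2n\|\tilde M\|_{\mathscr L^4(\Pi^2)}^2\big)\|\phi\|_2^2 .$$
By Lemma 4.1(B) with $V_s=Z_s^2-1$, and by (5.2),
$$E\|\tilde M\|^2_{\mathscr L^4(\Pi^2)}\le c\sum_s\|u_s\|_4^4\le c/n .$$

Since $2|MM'|\le|M|^2+|M'|^2$, we conclude that $E(|R(\phi)|^2\mid Z,Z')\le V^2\|\phi\|_2^2$ for all $\phi$. Here $V$ does not depend on $\phi$, and $EV^2\le c$. Apply Lemma 4.1(C) conditionally, noting that $N(\varepsilon,\Phi_r,d_2)\le N(\varepsilon/4,\Phi,d_2)^2$. This yields
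$$\sup_nE\|\nu_{n,Y}\|_{\Phi_r}\le c\int_0^{2r}\big(1+\ln N(\varepsilon/4,\Phi,d_2)\big)\,d\varepsilon ,$$
which tends to zero with $r$.

*Finite-dimensional distributions.* By linearity it is enough to treat one $\phi\in\mathscr L^2(\Pi)$. From (5.1) and (5.3),
$$E\nu_{n,Y}(\phi)^2\le c\sum_{s,t}|A_{st}(\phi)|^2\le c\|\phi\|_2^2 ,$$
and $EG(\phi)^2$ obeys the same bound. So we may assume that $\phi$ is a trigonometric polynomial, of degree $H$ say. Put $\hat\gamma_n(h)=n^{-1}\sum_{t=1}^nY_tY_{t+h}$. Since end terms contribute $O_P(n^{-1/2})$, it remains to show that
$$\sqrt n\big(\hat\gamma_n(0)-1,\hat\gamma_n(1),\dots,\hat\gamma_n(H)\big)\xrightarrow{d}\big((\operatorname{var}Z_1^2)^{1/2}G_0,G_1,\dots,G_H\big). \tag{5.4}$$

Let $Y',Y''$ be linear processes in $Z$ with transfer functions $U',U''\in\mathscr L^4$ and autocovariances $\gamma',\gamma''$. Bounding the variance of a quadratic form by the sum of its squared coefficients, we get
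$$\operatorname{var}\Big(\sum_{t=1}^nY'_tY''_{t+h}\Big)\le c\sum_{s,t=1}^n\gamma'(t-s)\gamma''(t-s)\le cn\|U'\|_4^2\|U''\|_4^2 .$$
Hence replacing $U$ by $F_m*U$ changes the centred vector in (5.4) by an amount that tends to zero in mean square as $m\to\infty$, uniformly in $n$.

The filter $F_m*U$ is a finite moving average; call its autocovariance $\gamma_m$. By Brockwell and Davis (1991, Proposition 7.3.2), the corresponding centred vector is asymptotically normal, with $(p,q)$ covariance
$$(EZ_1^4-3)\gamma_m(p)\gamma_m(q)+\sum_k\big[\gamma_m(k)\gamma_m(k-p+q)+\gamma_m(k+q)\gamma_m(k-p)\big].$$
Since $|F_m*U|^2\to1$ in $\mathscr L^2$, we have $\gamma_m\to1_{\{0\}}$ in $\ell^2$. These covariances therefore converge to those in (5.4). Theorem 4.2 of Billingsley (1968) completes the proof. □

We now pass to $X$, treating both theorems at once. Let $\tau=1$ for Theorem 3.1 and $\tau=0$ for Theorem 3.2, and put
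$$w=\tau+g,\qquad S_\delta=\{g\le\tau\delta\}.$$
Off $S_\delta$ we have $w\le(1+1/\delta)g$, and $S_\delta$ is a null set when $\tau=0$. Conditions (3.2)–(3.3), respectively (3.5), become
$$K:=\sup_n\sqrt n\,\Big\|\frac{g_n-g}w\Big\|_2<\infty,\qquad \lim_{\delta\downarrow0}\limsup_n\sqrt n\,\Big\|1_{S_\delta}\frac{g_n-g}w\Big\|_2=0 . \tag{5.5}$$
We assume (5.5) in Lemmas 5.2–5.4 and Proposition 5.5. Taking $n=1$ shows that $1/w\in\mathscr L^2$. Define
$$\Delta_n(x)=\int|g(y)-g(x)|F_n(x-y)\,dy,\qquad\kappa_n(x)=\int\big(\sqrt{g(y)}-\sqrt{g(x)}\big)^2F_n(x-y)\,dy .$$
Both $\kappa_n$ and $|g_n-g|$ are at most $\Delta_n$. The first lemma shows that (5.5) survives moving the absolute value inside the integral.

**Lemma 5.2.** *Both relations in (5.5) hold with $\Delta_n$ in place of $g_n-g$. Moreover,*
$$\|(g-g(\cdot+h))_+/w\|_2\le c|h|^{1/2}. \tag{5.6}$$

**Proof.** For $S=\Pi$ or $S=S_\delta$ put
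$$b_n(S)=\Big\|1_S\frac{g_n-g}w\Big\|_2,\qquad e_n(S)=\Big\|1_S\frac{\Delta_n}w\Big\|_2,\qquad\omega_S(h)=\Big\|1_S\frac{(g-g(\cdot+h))_+}w\Big\|_2 .$$
Note that $\omega_S\le\sqrt{2\pi}$. The identity $|t|=t+2(-t)_+$ and Minkowski's inequality give
$$e_n(S)\le b_n(S)+2\int\omega_S(h)F_n(h)\,dh . \tag{5.7}$$

If $x\in S$ and $g(x+h)<g(x)$, then $x+h\in S$ and $w(x+h)\le w(x)$. Comparing $g$ with $g_m$ at both points, we obtain
$$\omega_S(h)\le2b_m(S)+\|(g_m(\cdot+h)-g_m)/w\|_2 .$$
Now
$$g_m(x+h)-g_m(x)=\int\big(F_m(x+h-y)-F_m(x-y)\big)\big(g(y)-g(x)\big)\,dy .$$
So (4.1) yields
$$\omega_S(h)\le2b_m(S)+c|h|\sum_{l=1}^me_l(\Pi)\qquad\text{if }m|h|\le1 . \tag{5.8}$$

We combine (5.7) and (5.8) by an absorption argument, in which all constants are absolute. For an integer $N\ge1$ let
$$A_N=\sup_h\frac{\omega_\Pi(h)}{(|h|+1/N)^{1/2}}<\infty .$$
By (5.7) and Lemma 4.3, $e_l(\Pi)\le(K+cA_N)l^{-1/2}$ for $l\le N$. Fix $\varepsilon\in(0,1)$ and put $r=|h|+1/N$. If $r\le\varepsilon$, then (5.8) with $m=\lfloor\varepsilon/r\rfloor\le N$ gives
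$$\omega_\Pi(h)\le cK(r/\varepsilon)^{1/2}+c(K+A_N)(\varepsilon r)^{1/2}.$$
If $r>\varepsilon$, then $\omega_\Pi(h)\le(2\pi r/\varepsilon)^{1/2}$. Hence
$$A_N\le c(K+1)\varepsilon^{-1/2}+c\varepsilon^{1/2}A_N .$$
Choosing $\varepsilon$ small, we find $\sup_NA_N<\infty$. This proves (5.6), and (5.7) then gives $e_n(\Pi)\le cn^{-1/2}$.

Finally, let $\beta_\delta=\limsup_m\sqrt m\,b_m(S_\delta)$, and let $\varepsilon\in(0,1)$ be arbitrary. By (5.8) with $m=\lfloor\varepsilon/|h|\rfloor$,
$$\limsup_{h\to0}|h|^{-1/2}\omega_{S_\delta}(h)\le2\beta_\delta\varepsilon^{-1/2}+c\varepsilon^{1/2}.$$
The mass of $F_n$ outside a fixed neighbourhood of $0$ is $O(1/n)$. So (5.7) gives
$$\limsup_n\sqrt n\,e_n(S_\delta)\le c(\beta_\delta\varepsilon^{-1/2}+\varepsilon^{1/2}).$$
Let $\delta\downarrow0$, and then $\varepsilon\downarrow0$. □

**Lemma 5.3.** *We have $\sqrt n\int(\kappa_n/w)\,dx\to0$. Both $\sqrt n\,\kappa_n/w$ and $\sqrt n\,(g_n-g)/w$ tend to zero weakly in $\mathscr L^2$.*

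**Proof.** Put
$$\theta(x,y)=\frac{|w(y)-w(x)|}{\max(w(x),w(y))},\qquad\rho_n(x)=\int|w(y)-w(x)|\,\theta(x,y)F_n(x-y)\,dy\le\Delta_n(x).$$
The main step is to show that
$$\sqrt n\int(\rho_n/w)\,dx\to0 . \tag{5.9}$$

First we observe that $w$ satisfies a Muckenhoupt condition. Let $Q$ be an arc of length at most $\pi$, let $w_Q$ be the mean of $w$ over $Q$, and take $m=\lfloor\pi/|Q|\rfloor$. By Lemma 4.3, $F_m*w\ge cw_Q$ on $Q$. Since $(F_m*w)/w=1+(g_m-g)/w$,
$$w_Q^2\int_Qw^{-2}dx\le c(|Q|+K^2/m)\le c|Q| .$$
By Chebyshev's inequality there is $\beta\in(0,1)$, independent of $Q$, such that $w>\beta w_Q$ on at least half of $Q$.

We now use a Calderón–Zygmund decomposition, as in Coifman and Fefferman (1974). For $\lambda>w_\Pi$ there are disjoint dyadic arcs $Q_j$ with $\lambda<w_{Q_j}\le2\lambda$ and $\sum|Q_j|\le\|w\|_1/\lambda$, such that $w\le\lambda$ a.e. outside their union. Let $3Q_j$ be the concentric arc of triple length, and put
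$$E_\lambda=\{1/\lambda\le w\le\beta\lambda/2\}\setminus\bigcup_j3Q_j .$$
Then $|\Pi\setminus E_\lambda|\to0$ as $\lambda\to\infty$.

Fix $x\in E_\lambda$. On each $Q_j$ the function $P_n(x-\cdot)$ varies by a factor of at most $4$, and $\theta(x,\cdot)\ge1/2$ on at least half of $Q_j$. Hence
$$\int_{Q_j}w(y)P_n(x-y)\,dy\le c\lambda\int_{Q_j}\theta(x,y)^2P_n(x-y)\,dy .$$
Where $w(y)>\lambda$, we have $|w(y)-w(x)|\theta(x,y)\le w(y)$. Elsewhere $|w(y)-w(x)|\le\lambda\theta(x,y)$. Thus
$$\rho_n(x)\le c\lambda\int\theta(x,y)^2P_n(x-y)\,dy,\qquad x\in E_\lambda .$$
By (5.6) for $h$ and $-h$, we have $\int\theta(x,x+h)^2dx\le c|h|$. Using Lemma 4.3 on $E_\lambda$ and Lemma 5.2 on its complement, we get
$$\sqrt n\int(\rho_n/w)\,dx\le c\lambda^2\,\frac{\ln(n+1)}{\sqrt n}+c|\Pi\setminus E_\lambda|^{1/2}.$$
This proves (5.9).

Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max(a,b)$, we have $\kappa_n\le(1+1/\delta)\rho_n$ off $S_\delta$. On $S_\delta$, Lemma 5.2 gives $\sqrt n\int_{S_\delta}(\kappa_n/w)\,dx\le c|S_\delta|^{1/2}$, and $|S_\delta|\to0$ as $\delta\downarrow0$. Hence $\sqrt n\,\kappa_n/w\to0$ in $\mathscr L^1$. This sequence is bounded in $\mathscr L^2$, so it also tends to zero weakly there.

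For the last claim it suffices to test against a trigonometric polynomial $p$. Put $f=p/w$. The symmetry of $F_n$ gives
$$\int f(g_n-g)\,dx=\iint_{\{w(y)>w(x)\}}\big(f(x)-f(y)\big)\big(w(y)-w(x)\big)F_n(x-y)\,dx\,dy ,$$
where the rearrangement is justified because $\Delta_n/w$ is integrable. On the domain of integration,
$$|f(x)-f(y)|\le c_p\big(|x-y|/w(y)+\theta(x,y)/w(x)\big).$$
So the integral is at most $c_p\big(\int|h|F_n\,dh+\int(\rho_n/w)\,dx\big)$ in modulus, which is $o(n^{-1/2})$. □

In the next two statements, $\mathscr F$ is totally bounded for $d_{2,C}$ and $L:=\sup_{f\in\mathscr F}\|fw\|_2<\infty$. All processes involved are continuous for the norm $\|fw\|_2$, so we may take $\mathscr F$ countable. For $f,f'\in\mathscr F$ and any $\zeta$ with $\zeta/w\in\mathscr L^2$, splitting the integral at $S_\delta$ gives
$$\Big|\int(f-f')\zeta\,dx\Big|\le2L\,\|1_{S_\delta}\zeta/w\|_2+(1+1/\delta)\,d_{2,C}(f,f')\,\|\zeta/w\|_2 . \tag{5.10}$$

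**Lemma 5.4.** *Let $\zeta_n=\sqrt n(g_n-g)$, or let $\zeta_n$ be jointly measurable random functions with $E|\zeta_n(x)|^2\le c\,n\,\kappa_n(x)^2$. Then $E\sup_{f\in\mathscr F}|\int f\zeta_n\,dx|\to0$.*

**Proof.** For fixed $f$, Lemma 5.3 gives $E|\int f\zeta_n\,dx|\to0$; use the test function $fw$ in the first case and $|f|w$ in the second. In both cases $E|\zeta_n|^2\le cn\Delta_n^2$. Take a finite $\varepsilon$-net in $\mathscr F$. By (5.10) and Lemma 5.2,
$$\limsup_nE\sup_{f\in\mathscr F}\Big|\int f\zeta_n\,dx\Big|\le cL\limsup_n\sqrt n\,\|1_{S_\delta}\Delta_n/w\|_2+c(1+1/\delta)\varepsilon .$$
Let $\varepsilon\downarrow0$, and then $\delta\downarrow0$. □

**Proposition 5.5.** *If in addition $\Gamma(\mathscr F)<\infty$, then $\sqrt n\,E\sup_{f\in\mathscr F}|J_{n,X}(f)-J_{n,Y}(fg)|\to0$.*

**Proof.** Define $\eta$ by
$$n^{-1/2}\sum_{t=1}^nX_te^{-itx}=\sqrt{g(x)}\,\xi(x)+\eta(x).$$
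Then $\eta(x)=\sum_sv_s(x)Z_s$, where $v_s(x)$ is the $s$th Fourier coefficient of
$$y\mapsto n^{-1/2}\big(\sqrt{g(y)}-\sqrt{g(x)}\big)U(y)D_n(x-y).$$
By Parseval's formula $\sum_s|v_s|^2=\kappa_n$. Hence $E|\eta|^2=\kappa_n$ and $E|\eta|^4\le c\kappa_n^2$.

Expanding the periodogram and centring each term, we find
$$\sqrt n\big(J_{n,X}(f)-J_{n,Y}(fg)\big)=\sqrt n\int f(g_n-g)\,dx+\sqrt n\int f(|\eta|^2-\kappa_n)\,dx+2\operatorname{Re}H_n(f),$$
where, with $B_{st}(f)=\sqrt n\int f\sqrt g\,u_s\bar v_t\,dx$,
$$H_n(f)=\sum_sB_{ss}(f)(Z_s^2-1)+\sum_{s\ne t}B_{st}(f)Z_sZ_t .$$
Lemma 5.4 disposes of the first two terms, so it remains to show that $E\|H_n\|_{\mathscr F}\to0$. After division by $w$, all series of functions below converge in $\mathscr L^2(P\otimes dx)$, because $\int g\kappa_nw^{-2}dx<\infty$. This allows us to interchange sums and integrals, and to apply Lemma 4.1 to infinite sums.

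*Diagonal terms.* Let $V_s=Z_s^2-1$ or $V_s=Z_sZ_s'$. By (5.2), $\max_s|u_s|^2\le cn^{-1/2}$. The Cauchy–Schwarz inequality and Lemma 5.3 give
$$E\Big\|\sum_sB_{ss}V_s\Big\|_{\mathscr F}^2\le cL^2n\int\frac g{w^2}\sum_s|u_s|^2|v_s|^2dx\le cL^2\sqrt n\int\frac{\kappa_n}w\,dx\to0 .$$

*Decoupling.* Apply Lemma 4.1(A) to the off-diagonal sum. Then restore the diagonal $\sum_sB_{ss}Z_sZ_s'$, which is negligible by the last display, and symmetrise $Z$. With $\eta'=\sum_sv_sZ_s'$ and $\psi_f=f\sqrt g\,\overline{\eta'}$, we obtain
$$E\|H_n\|_{\mathscr F}\le cE\sup_{f\in\mathscr F}\Big|\sqrt n\int\psi_f\sum_s\varepsilon_sZ_su_s\,dx\Big|+o(1). \tag{5.11}$$

Fix $\lambda>0$ and define the truncation level
$$T(x)=\lambda\sqrt{g(x)}\,/\,|\eta'(x)| .$$
Frequencies at which $\eta'=0$ contribute nothing and are ignored. Let $Z_s^*$ be the number $2^j$, $j\in\mathbb Z$, with $|Z_s|\le2^j<2|Z_s|$, and put $Z_s^*=0$ if $Z_s=0$. At each $x$ we split the sum in (5.11) according to whether $Z_s^*\le T(x)$ or $Z_s^*>T(x)$.

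*Small innovations.* Given $Z$ and $Z'$, the first part is the Rademacher series
$$R(f)=\sum_s\varepsilon_sZ_s\sqrt n\int\psi_f1_{\{T\ge Z_s^*\}}u_s\,dx .$$
Group the indices $s$ by the value of $Z_s^*$, and apply the second relation in (5.1) within each group. This gives
$$E(|R(f)|^2\mid Z,Z')\le2\pi\sum_{j\in\mathbb Z}4^j\int_{\{T\ge2^j\}}|\psi_f|^2dx\le\frac{8\pi}3\int|\psi_f|^2T^2dx\le\frac{8\pi}3\lambda^2\|fg\|_2^2 .$$
Since $R$ is linear, the same bound holds for its increments. Lemma 4.1(D), applied conditionally, yields $E\|R\|_{\mathscr F}\le c\lambda\Gamma(\mathscr F)$.

*Large innovations.* The second part equals $\int f\zeta_n\,dx$, where
$$\zeta_n=\sqrt{ng}\;\overline{\eta'}\sum_s\varepsilon_sZ_s1_{\{Z_s^*>T\}}u_s .$$
We have $\sum_s|u_s|^2=1$ and $EZ_1^21_{\{2|Z_1|>t\}}\le4EZ_1^4/t^2$. Therefore
$$E(|\zeta_n|^2\mid Z')\le c\,ng|\eta'|^2/T^2=c\lambda^{-2}n|\eta'|^4 .$$
So $E|\zeta_n|^2\le c\lambda^{-2}n\kappa_n^2$. For fixed $\lambda$, Lemma 5.4 shows that this part is negligible.

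We have shown that $\limsup_nE\|H_n\|_{\mathscr F}\le c\lambda\Gamma(\mathscr F)$, and $\lambda>0$ was arbitrary. □

**Proof of sufficiency.** Proposition 5.5 gives (b)⇒(c) in Theorem 3.1, and the last assertion of Theorem 3.2.

Now let $\mathscr F$ satisfy (3.1) and $\sup_{f\in\mathscr F}\|fw\|_2<\infty$. Then $\Gamma(\mathscr F)<\infty$. The periodogram is a bounded function, and $1/w\in\mathscr L^2$ (trivially if $\tau=1$, and by (3.5) if $\tau=0$). So (5.10) shows that $\nu_{n,X}$ has paths in $\mathscr C_u(\mathscr F)$. Also
$$\nu_{n,X}(f)=\nu_{n,Y}(fg)+\sqrt n\big(J_{n,X}(f)-J_{n,Y}(fg)\big).$$
The map $f\mapsto fg$ is an isometry from $d_{2,C}$ to $d_2$. Hence (3.4) and Proposition 5.1 give the CLT on $\mathscr F$. This proves (c)⇒(a), and the sufficiency of (3.5). □

## 6. Proofs of Theorems 3.1 and 3.2: necessity

We keep the notation $\tau$ and $w$. Suppose that (5.5) fails. We first construct integers $n_k\to\infty$, bounded functions $f_k$ and a number $\varepsilon>0$ such that
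$$\sup_k\|f_kw\|_2<\infty,\qquad\|f_kg\|_2\le2^{-k},\qquad E\nu_{n_k,X}(f_k)=\sqrt{n_k}\int f_k(g_{n_k}-g)\,dx\ge\varepsilon . \tag{6.1}$$

Assume first that $K=\infty$. Each $g_n$ is continuous and strictly positive. So $\|(g_n-g)/w\|_2$ is finite either for all $n$ or for none, according to whether $1/w\in\mathscr L^2$. In either case there are $n_k\to\infty$ with
$$\sqrt{n_k}\,\|(g_{n_k}-g)/w\|_2>2^k .$$
Take $f_k$ to be a positive multiple of $1_{\{1/M\le w\le M\}}(g_{n_k}-g)/w^2$, normalised by $\|f_kw\|_2=2^{-k}$. For $M=M_k$ large enough, (6.1) holds with $\varepsilon=1$.

Otherwise $\tau=1$ and (3.3) fails. The norm in (3.3) is monotone in $\delta$. Hence there are $\varepsilon>0$ and $n_k\to\infty$ such that $h_k=(g_{n_k}-g)1_{\{g\le2^{-k}\}}$ satisfies $\sqrt{n_k}\,\|h_k\|_2\ge\varepsilon$. Now (6.1) holds with $f_k=h_k/\|h_k\|_2$.

The class $\mathscr F=\{0,f_1,f_2,\dots\}$ has $N(r,\mathscr F,d_{2,C})\le2+\log_2(1/r)$ for $r<1$, and it is bounded in $\mathscr L^2$ when $\tau=1$. It is therefore one of the classes in the theorem concerned.

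Suppose that the CLT holds on $\mathscr F$. The limit has continuous paths, and $d_{2,C}(f_k,0)\to0$. Apply the continuous mapping theorem to $\varphi\mapsto\sup_{k\ge m}|\varphi(f_k)|$, and then let $m\to\infty$. This gives $\nu_{n_k,X}(f_k)\to0$ in probability.

Each $\nu_{n_k,X}(f_k)$ is a constant plus a finite linear combination of products $X_sX_t$, so Lemma 4.2 applies. It yields $E\nu_{n_k,X}(f_k)\to0$, which contradicts (6.1). This proves (a)⇒(b) and the necessity of (3.5). □

## 7. Proof of Corollary 3.3

We use the following consequence of summation over dyadic blocks. For a square-summable sequence $(a_j)$,
$$\sum_ja_j^2\min(1,|j|/n)^2=O(1/n)\iff\sum_{|j|\ge n}a_j^2=O(1/n), \tag{7.1}$$
and the same is true with $o$ in place of $O$.

*Case (i).* We have
$$g_n(x)-g(x)=2\operatorname{Re}\big[\overline{C(x)}\,(F_n*C-C)(x)\big]+\int|C(x+h)-C(x)|^2F_n(h)\,dh .$$
Since $2|C|\le1+g$, it follows that
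$$\|(g_n-g)/(1+g)\|_2\le\|F_n*C-C\|_2+\int\|C(\cdot+h)-C\|_4^2F_n(h)\,dh .$$
The first term is $o(n^{-1/2})$ by Parseval's formula and (7.1).

By Hölder's inequality, $\sum_{2^k\le|j|<2^{k+1}}|c_j|^{4/3}=o(2^{-k/3})$. The Hausdorff–Young inequality then gives
$$\|C(\cdot+h)-C\|_4^{4/3}\le c\sum_j|c_j|^{4/3}\min(1,|jh|)^{4/3}=o(|h|^{1/3})\qquad\text{as }h\to0 .$$
So the second term is also $o(n^{-1/2})$. This implies both (3.2) and (3.3).

*Case (ii).* This case, and the assertion about bounded $g$, follow from (7.1) and the identity
$$\|g_n-g\|_2^2=2\pi\sum_h\gamma(h)^2\min(1,|h|/n)^2 .$$
When $g$ is bounded away from zero, (3.3) is trivial.

*Case (iii).* Choose small fixed arcs $N_k$ centred at the points $x_k$, whose doubles are disjoint. Outside these arcs $g\ge c$ and $\Delta_n\le c\ln(n+1)/n$, which is negligible.

Fix $k$, and put $r=|x-x_k|$ and $\beta=\min(\alpha_k,1/2)$. On the double of $N_k$ we have $g\le cr^\beta$ and $|g'|\le cr^{\beta-1}$ a.e. Let $x\in N_k$. If $nr\le1$, then
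$$\Delta_n(x)\le g(x)+g_n(x)\le c(r^\beta+n^{-\beta}).$$
If $nr>1$, split the integral defining $\Delta_n$ at $|y-x|=r/2$. Since $-1<\beta<1$,
$$\Delta_n(x)\le cr^{\beta-1}\int_{|h|\le r/2}|h|P_n(h)\,dh+\frac cn\int_{|h|>r/2}\frac{g(x)+g(x+h)}{|h|^2}\,dh\le c\,r^\beta\,\frac{\ln(2+nr)}{nr}.$$
Integrating these two bounds gives
$$n\int_{N_k}(\Delta_n/g)^2dx\le c\qquad\text{if }\alpha_k<1/2,$$
$$n\int_{N_k}\Delta_n^2\,dx\le cn^{-2\beta}\ln^3(n+1)\to0\qquad\text{if }\alpha_k>0 .$$

At least one of these applies to each $k$, and (3.2) follows. For small $\delta$, the set $\{g\le\delta\}$ lies in the union of the $N_k$ with $\alpha_k>0$, so the second estimate gives (3.3). The first estimate gives (3.5) when all $\alpha_k<1/2$. If some $\alpha_k\ge1/2$, then $1/g\notin\mathscr L^2$, and (3.5) fails already for $n=1$. □

## References

Bardet, J.-M., Doukhan, P., León, J.R., 2008. Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. J. Time Ser. Anal. 29, 906–945.

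Bhansali, R.J., Giraitis, L., Kokoszka, P.S., 2007. Approximations and limit theory for quadratic forms of linear processes. Stochastic Processes Appl. 117, 71–95.

Billingsley, P., 1968. Convergence of Probability Measures. Wiley, New York.

Brockwell, P.J., Davis, R.A., 1991. Time Series: Theory and Methods, 2nd ed. Springer, New York.

Can, S.U., Mikosch, T., Samorodnitsky, G., 2010. Weak convergence of the function-indexed integrated periodogram for infinite variance processes. Bernoulli 16, 995–1015.

Coifman, R.R., Fefferman, C., 1974. Weighted norm inequalities for maximal functions and singular integrals. Studia Math. 51, 241–250.

Dahlhaus, R., 1988. Empirical spectral processes and their applications to time series analysis. Stochastic Processes Appl. 30, 69–83.

Dahlhaus, R., Polonik, W., 2009. Empirical spectral processes for locally stationary time series. Bernoulli 15, 1–39.

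de la Peña, V.H., Giné, E., 1999. Decoupling: From Dependence to Independence. Springer, New York.

Delgado, M.A., Hidalgo, J., Velasco, C., 2005. Distribution free goodness-of-fit tests for linear processes. Ann. Statist. 33, 2568–2609.

Fasen-Hartmann, V., Mayer, C., 2022. Empirical spectral processes for stationary state space models. arXiv:2202.12589.

Fox, R., Taqqu, M.S., 1987. Central limit theorems for quadratic forms in random variables having long-range dependence. Probab. Theory Related Fields 74, 213–240.

Ginovyan, M.S., Taqqu, M.S., 2021. A survey on limit theorems for Toeplitz type quadratic functionals of stationary processes and applications. arXiv:2102.00343.

Giraitis, L., Koul, H.L., 2013. On asymptotic distributions of weighted sums of periodograms. Bernoulli 19, 2389–2413.

Giraitis, L., Surgailis, D., 1990. A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. Probab. Theory Related Fields 86, 87–104.

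Ibragimov, I.A., 1963. On estimation of the spectral function of a stationary Gaussian process. Theory Probab. Appl. 8, 366–401.

Kokoszka, P., Mikosch, T., 1997. The integrated periodogram for long-memory processes with finite or infinite variance. Stochastic Processes Appl. 66, 55–78.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Mikosch, T., Norvaiša, R., 1997. Uniform convergence of the empirical spectral distribution function. Stochastic Processes Appl. 70, 85–114.

Pisier, G., 1983. Some applications of the metric entropy condition to harmonic analysis. In: Lecture Notes in Math., Vol. 995. Springer, Berlin, pp. 123–154.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
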